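# A direct proof that Fused Gromov-Wasserstein is a metric on structured data

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits the theorem of Vayer et al. (2019) that the Fused Gromov-Wasserstein ($FGW$) distance between labeled graphs is a metric for $q=1$ and a semi-metric for $q>1$. Its longest part shows that graphs at distance zero are isomorphic. The earlier proofs known to us reach this conclusion through the Gromov-Wasserstein distance of auxiliary metric spaces, or through weak isomorphisms. We remove this intermediate stage: **one chain of three equivalences** shows that a coupling of zero cost is already a weighted permutation matrix. Together with the classical gluing formula, this proves the whole theorem in two short arguments, which use no result of optimal transport and no norm inequality.

## 1 Introduction

A labeled graph carries two kinds of information: the features of its nodes and the relations between them. Vayer et al. (2019) compare both through a single transport plan. Their main theorem states that the resulting quantity, $FGW$, vanishes exactly on isomorphic graphs and satisfies the triangle inequality up to a factor $2^{q-1}$.

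**A proof through Gromov-Wasserstein.** To treat distance zero, the original proof equips each graph with an auxiliary metric, the average of its structure and feature distances. It bounds the Gromov-Wasserstein ($GW$) loss of these metrics by means of Jensen's inequality, a case distinction and a binomial expansion. It then applies the theorem of Mémoli (2011) that $GW$ separates metric measure spaces. Finally, it identifies the resulting isometry with the optimal coupling and separates features from structure again.

**Proofs through weak isomorphism.** Later works treat more general objects. Yang et al. (2023) add edge features, and Bauer et al. (2024) realize $FGW^{1/q}$ as a $GW$ distance between kernels with values in a metric space $Z$. Following Chowdhury and Mémoli (2019), both characterize distance zero by *weak* isomorphism, that is, by a third space with suitable maps to the two objects. A bijection between nodes requires a further step, which Díaz Martín et al. (2025, Proposition B.6) write out for finite metric measure spaces. This combination is the simplest alternative to the original proof that we know.

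**Contributions.** After fixing the setting (Section 2), we state the theorem at full strength (Section 3) and compare the routes to it (Section 4). The proof (Section 6) obtains the bijection from one observation: whether two nodes are equal can be read from their features and their distance, and a coupling of zero cost preserves these data.

The gain lies in the steps removed, and we claim no new technique. Reading a map off the support of a coupling is classical for metric measure spaces (Sturm, 2012, Lemma 1.10). Here we apply that idea to features and structure together. For the triangle inequality we keep the known argument, written for finite sums. Its gluing formula appears in Peyré and Cuturi (2019, Section 2.4) and in the original proof. Its averaging step is that of Mémoli (2011), Vayer et al. (2020) and Yang et al. (2023).

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\Sigma_n$ for the vectors of $n$ strictly positive weights with sum one. Indices $i,i'$ refer to a first graph, $j,j'$ to a second and $k,k'$ to a third.

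## 2 Structured data as weighted labeled graphs

Fix a metric space $(\Omega_f,d)$ of features. A *structured datum* is a measure $\mu=\sum_{i=1}^n h_i\delta_{(x_i,a_i)}$ with $h\in\Sigma_n$ and pairwise distinct atoms $(x_i,a_i)$. The features $a_i$ lie in $\Omega_f$. The positions $x_i$ lie in a metric space that depends on $\mu$, and $C_1(i,i')$ is the distance between $x_i$ and $x_{i'}$.

Two nodes may share a position or a feature, but not both:

$$
i=i'\iff a_i=a_{i'}\ \text{ and }\ C_1(i,i')=0. \tag{1}
$$

This is the only property of structure matrices that we use. It holds in particular for the shortest-path matrix of a connected graph.

Let $\nu=\sum_{j=1}^m g_j\delta_{(y_j,b_j)}$ be a second datum, with structure matrix $C_2$. An *isomorphism* from $\mu$ to $\nu$ is a bijection $\sigma:[n]\to[m]$ such that, for all $i,i'$,

$$
h_i=g_{\sigma(i)},\qquad a_i=b_{\sigma(i)},\qquad C_1(i,i')=C_2(\sigma(i),\sigma(i')). \tag{2}
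$$

## 3 Fused Gromov-Wasserstein distance between structured data

### 3.1 $FGW$ loss

The set $\Pi(h,g)$ of *couplings* consists of the nonnegative $n\times m$ matrices with row sums $h$ and column sums $g$. For $q\ge1$ and $\alpha\in[0,1]$, put

$$
\ell_{12}(i,j;i',j')=(1-\alpha)\,d(a_i,b_j)^q+\alpha\,|C_1(i,i')-C_2(j,j')|^q
$$

and

$$
E(\pi)=\sum_{i,j,i',j'}\ell_{12}(i,j;i',j')\,\pi_{ij}\pi_{i'j'},
\qquad
FGW_{q,\alpha}(\mu,\nu)=\min_{\pi\in\Pi(h,g)}E(\pi).
$$

The minimum is attained because $E$ is continuous and $\Pi(h,g)$ is compact and contains $hg^\top$.

The value $FGW_{q,\alpha}$ is nonnegative. It is symmetric, since exchanging $\mu$ and $\nu$ transposes the couplings. It depends only on isomorphism classes, since an isomorphism permutes the rows or columns of the couplings without changing their costs.

### 3.2 $FGW$ properties

At $\alpha=0$ and $\alpha=1$, the minimum above is the one defining the Wasserstein cost $W_q^q$ of the features and the cost $GW_q^q$ of the structures, respectively. For completeness we include the preliminary result on these endpoints.

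**Theorem 3.1 (Interpolation properties; Vayer et al., 2019).** *$FGW_{q,\alpha}(\mu,\nu)$ tends to $W_q^q$ when $\alpha\to0$ and to $GW_q^q$ when $\alpha\to1$.*

The main theorem does not depend on it.

**Theorem 3.2 (Metric properties; Vayer et al., 2019).** *Let $q\ge1$ and $0<\alpha<1$. For all structured data $\mu,\nu,\gamma$:*

*(i) $FGW_{q,\alpha}(\mu,\nu)=0$ if and only if $n=m$ and some bijection $\sigma$ satisfies (2).*

*(ii) $FGW_{q,\alpha}(\mu,\gamma)\le 2^{q-1}\big(FGW_{q,\alpha}(\mu,\nu)+FGW_{q,\alpha}(\nu,\gamma)\big)$.*

*Thus, on isomorphism classes, $FGW_{q,\alpha}$ is a metric for $q=1$ and a semi-metric with constant $2^{q-1}$ for $q>1$.*

The condition $0<\alpha<1$ is also assumed in the original proof, and it is needed only for (i). Section 6 proves both theorems.

## 4 Examples and comparison

### 4.1 Illustration on small graphs

**The endpoints must be excluded.** For $\alpha=1$, two one-node graphs with different features are at distance zero. For $\alpha=0$, the same holds for a one-node graph and a two-node graph that carry a single common feature.

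**Features and structure must be treated together.** Label a uniformly weighted path on three nodes by $(0,1,0)$, and a second copy by $(1,0,0)$. Both $W_q$ and $GW_q$ vanish. Every isometry fixes the middle node, so the two data are not isomorphic. Hence the vanishing of $W_q$ and $GW_q$ alone cannot give (i).

**The constant is optimal.** Take three one-node graphs with real features $0$, $u$ and $u+v$, where $u,v\ge0$. Statement (ii) becomes

$$
(u+v)^q\le 2^{q-1}(u^q+v^q). \tag{3}
$$

This is the midpoint convexity of $t\mapsto t^q$, and equality holds at $u=v$. So the only numerical inequality that our proof adds to the triangle inequalities of $\Omega_f$ and $\mathbb R$ is itself a special case of the theorem.

### 4.2 Comparison with earlier proofs

The table lists what each route places between a coupling of zero cost and the bijection.

| Route | Intermediate objects | Intermediate results |
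|---|---|---|
| Vayer et al. (2019) | Two auxiliary metrics and their $GW$ loss | A bound on that loss; Mémoli's theorem; identification of the coupling with the isometry |
| Yang et al. (2023) | A third probability space with two maps | Zero cost gives a weak isomorphism; weak implies strong (to be added) |
| Bauer et al. (2024) | A product metric space $Z$; a third $Z$-network with two maps | Reduction to $Z$-$GW$; zero cost gives a weak isomorphism; weak implies strong (to be added) |
| Section 6.1.2 | None | None |

The second and third routes also cover infinite spaces, which lie outside Theorem 3.2 and which we do not treat.

## 5 Discussion and conclusion

The direct proof shows which hypothesis serves which conclusion. Part (i) uses no triangle inequality, whereas the original argument needs one for both the features and the structures. It therefore holds for any real matrices satisfying (1) and any nonnegative $d$ that vanishes exactly on the diagonal. An example is the squared Euclidean cost, which Vayer et al. (2019) use for barycenters. Part (ii) uses the triangle inequality of $d$ and holds for arbitrary real structure matrices.

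## References

- M. Bauer, F. Mémoli, T. Needham and M. Nishino. The Z-Gromov-Wasserstein distance. arXiv:2408.08233, 2024.
- S. Chowdhury and F. Mémoli. The Gromov-Wasserstein distance between networks and stable network invariants. *Information and Inference*, 2019. arXiv:1808.04337.
- R. Díaz Martín, I. V. Medri and J. M. Murphy. Gromov-Wasserstein barycenters: the analysis problem. arXiv:2507.09865, 2025.
- F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics*, 11:417–487, 2011.
- G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 2019. arXiv:1803.00567.
- K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. arXiv:1208.0434, 2012.
- T. Vayer, L. Chapel, R. Flamary, R. Tavenard and N. Courty. Optimal transport for structured data with application on graphs. *ICML*, 2019. arXiv:1805.09114.
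- T. Vayer, L. Chapel, R. Flamary, R. Tavenard and N. Courty. Fused Gromov-Wasserstein distance for structured objects. *Algorithms*, 2020. arXiv:1811.02834.
- J. Yang, M. Labeau and F. d'Alché-Buc. Exploiting edge features in graphs with Fused Network Gromov-Wasserstein distance. arXiv:2309.16604, 2023.

## 6 Supplementary Material

### 6.1 Proofs

#### 6.1.1 Interpolation properties

*Proof of Theorem 3.1.* Let $M$ be the largest of the numbers $d(a_i,b_j)^q$ and $|C_1(i,i')-C_2(j,j')|^q$. Replacing $\alpha$ by $\beta$ changes each value of $\ell_{12}$ by at most $M|\alpha-\beta|$. The same bound holds for each average $E(\pi)$, and hence for the minimum. So $FGW_{q,\alpha}(\mu,\nu)$ is continuous in $\alpha\in[0,1]$. ∎

#### 6.1.2 Metric properties

**Equality relation.**

*Proof of Theorem 3.2(i).* All terms of $E(\pi)$ are nonnegative and $0<\alpha<1$. Hence $E(\pi)=0$ if and only if

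$$
a_i=b_j\ \text{ and }\ C_1(i,i')=C_2(j,j')\qquad\text{whenever }\pi_{ij}>0\text{ and }\pi_{i'j'}>0. \tag{4}
$$

If $\sigma$ satisfies (2), the matrix with entries $\pi_{i\sigma(i)}=h_i$ and zeros elsewhere is a coupling that satisfies (4).

Conversely, let $\pi$ be a coupling with $E(\pi)=0$, and take two positive entries $\pi_{ij}$ and $\pi_{i'j'}$. By (4), applied in both orders, $(a_i,a_{i'},C_1(i,i'))=(b_j,b_{j'},C_2(j,j'))$. Using (1) in each graph,

$$
i=i'\iff\big(a_i=a_{i'},\ C_1(i,i')=0\big)\iff\big(b_j=b_{j'},\ C_2(j,j')=0\big)\iff j=j'.
$$

So each row and each column of $\pi$ has at most one positive entry. It has exactly one, because its sum is positive. These entries therefore lie at the positions $(i,\sigma(i))$ for a bijection $\sigma:[n]\to[m]$. The row and column sums give $h_i=\pi_{i\sigma(i)}=g_{\sigma(i)}$, and (4) gives the rest of (2). ∎

**Triangle inequality.**

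*Proof of Theorem 3.2(ii).* Let $\gamma$ have weights $f$, features $c_k$ and structure matrix $C_3$. Define $\ell_{23}$, $\ell_{13}$ and the corresponding losses $E$ as in Section 3.1. Apply the triangle inequality, followed by (3), to the features $a_i,b_j,c_k$ and to the real numbers $C_1(i,i'),C_2(j,j'),C_3(k,k')$. Adding the results with weights $1-\alpha$ and $\alpha$ gives

$$
\ell_{13}(i,k;i',k')\le 2^{q-1}\big(\ell_{12}(i,j;i',j')+\ell_{23}(j,k;j',k')\big). \tag{5}
$$

Take optimal couplings $P\in\Pi(h,g)$ and $Q\in\Pi(g,f)$, and set $T_{ijk}=P_{ij}Q_{jk}/g_j$. Then $\sum_kT_{ijk}=P_{ij}$ and $\sum_iT_{ijk}=Q_{jk}$. Consequently $S_{ik}=\sum_jT_{ijk}$ has row sums $h$ and column sums $f$.

Multiply (5) by $T_{ijk}T_{i'j'k'}$ and sum over all indices. Each of the three terms omits one graph, and summing over the indices of that graph turns $T$ into $S$, $P$ and $Q$, respectively. Therefore

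$$
FGW_{q,\alpha}(\mu,\gamma)\le E(S)\le 2^{q-1}\big(E(P)+E(Q)\big)=2^{q-1}\big(FGW_{q,\alpha}(\mu,\nu)+FGW_{q,\alpha}(\nu,\gamma)\big).\qquad ∎
$$
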